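# The Price of Model-Free Reinforcement Learning with Temporal Logic Specifications

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Model-free methods for Linear Temporal Logic (LTL) control avoid storing the transitions of a Markov Decision Process (MDP) and avoid computing its Accepting Maximal End Components (AMECs). We determine what this saving costs in data. Consider episodic MDPs with $S$ states, $A$ actions and positive transition probabilities at least $p\le 1/(2S)$, and a learner that keeps $M$ bits, where $\tilde\Omega(SA)\le M\le S^2A$. Under synchronous sampling,

$$\tilde\Theta\Big(\frac1p\sqrt{S^2A/M}\Big)$$

samples per state-action pair are necessary and sufficient to satisfy a feasible specification with probability one. The upper bound holds for every fixed LTL formula. The lower bound holds already for obstacle avoidance, and it covers every reward design, neural network, replay buffer and variance reduction scheme. Thus a learner with the memory of a Q-table needs $\tilde\Theta(\sqrt S)$ times more data than a model-based one. The same factor applies to a robot that explores adaptively, and to deciding whether an AMEC exists. For discounted rewards, in contrast, reduced variance Q-learning is minimax optimal up to logarithms. The proof rests on a new lower bound for sequential computation from independent samples.

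**CCS CONCEPTS:** • Theory of computation → Reinforcement learning; Modal and temporal logics; Streaming models.

**KEYWORDS:** Linear Temporal Logic, Model-Free Reinforcement Learning, Memory–Sample Tradeoffs

## 1 INTRODUCTION

Robot tasks that never terminate, such as patrolling a region while avoiding obstacles, are commonly expressed in LTL. When the robot is modeled by a known MDP, a controller is obtained by forming the product with a Deterministic Rabin Automaton (DRA) and computing its AMECs [3]. When the MDP is unknown, one can estimate it first [10, 20], but the estimate can take space quadratic in the number of states.

This cost motivated Gao et al. [11] to combine automaton-based rewards with reduced variance deep Q-learning. Their aim was to learn quickly while neither storing transition probabilities nor computing AMECs. Other work has clarified which rewards represent an LTL objective faithfully [12, 14]. A basic question remains: can a learner that does not store the model be as data-efficient as one that does?

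In this paper, we show that it cannot, and we quantify the loss. As in [13, 22], we measure how model-free a learner is by its memory $M$. Let $\rho=S^2A/M$ be the factor by which it compresses the transition graph. For episodic MDPs, compression by $\rho$ multiplies the required data by $\sqrt\rho$, up to logarithms. For arbitrary MDPs the factor lies between $\sqrt\rho$ and $\rho$. The lower bound is unconditional. It needs only two actions and the formula $\Box\neg C$, and it holds on MDPs that mix in constant time under every policy.

The closest results on learning for LTL concern either data or memory, but not their tradeoff. Finite-sample guarantees are impossible for general formulas without information about the MDP [28], and become possible given a lower bound on the positive transition probabilities [5, 26]. Chang and Bansal [6] give asymptotic guarantees with $O(SA)$ memory for reachability in MDPs without nontrivial end components. For discounted rewards, variance reduction attains the minimax sample complexity at fine accuracy, up to logarithms, while storing $O(SA)$ numbers [21, 27]; see [29] for average rewards. Wainwright [27] proves this in the sampling model used here. Known separations between model-free and model-based learning restrict how the learner accesses states [23], or compare particular algorithms for linear systems [24]. Ours applies to all bounded-memory learners on finite MDPs.

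On the technical side, the closest works concern pointer chasing [17] and graph streaming. Assadi et al. [1, 2] use hidden pointer chasing to prove polynomial pass lower bounds, reaching $\tilde\Omega(n^{1/3})$ passes for degeneracy at near-linear memory. Their arguments divide the input among players whose parts arrive separately. Independent samples admit no such division. For independent samples, Raz and Zhan [19] and Dinur [8] prove time–space tradeoffs for functions of high sensitivity or influence. The function we need reads very few input bits, so those tradeoffs do not apply. It iterates simple tabulation hashing [18], using exclusive-ors of table entries as in bounded-storage cryptography [16]. We analyze it through a notion of exposure, in the spirit of the query weights of [4], and a change of measure that removes one table entry. Our algorithm adapts ideas from [7, 25].

Section 2 defines the learning problem and Section 3 presents the algorithm. Section 4 proves the tradeoff, and Section 5 derives its consequences. Two longer proofs are given in the appendices.

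## 2 PRELIMINARIES AND PROBLEM DEFINITION

### 2.1 LTL Specifications

We use standard LTL, where $\Box$ means *always*. Every formula $\phi$ has a DRA with a finite state set $Q$, a transition function $\delta$ and accepting pairs $(G_1,B_1),\dots,(G_f,B_f)$. A run is accepting if, for some $i$, it visits $G_i$ infinitely often and $B_i$ finitely often [3].

### 2.2 MDP Robot Model

**Definition 2.1 (Labeled MDP).** *A labeled MDP has $S\ge3$ states, $A\ge2$ actions, an initial state $s^0$, a known labeling $\mathcal L$ and unknown transition probabilities. It is **$p$-bounded** if every positive transition probability is at least $p$. It is **episodic** if the states have a known order, starting with $s^0$, such that every transition moves to a later state or returns to $s^0$.*

Any finite-horizon task that is restarted forever is episodic.

The product MDP has $n=S|Q|$ states, and a transition from $s$ to $s'$ takes $(s,q)$ to $(s',\delta(q,\mathcal L(s')))$. We regard $G_i$ and $B_i$ as sets of product states. An *end component* is a strongly connected set of state-action pairs that contains all successor states of its pairs. It is *accepting* if it avoids $B_i$ and meets $G_i$ for some $i$. An AMEC exists exactly when an accepting end component does. Under any policy, the pairs taken infinitely often almost surely form an end component [3, Ch. 10].

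### 2.3 Learning with Bounded Memory

A *sweep* consists of one independent successor sample for every state-action pair of the MDP.

**Definition 2.2 (Learner).** *An $M$-bit learner has a configuration in $\{0,1\}^M$. After each sweep, it replaces the configuration by an arbitrary randomized function of the old configuration, the sweep and the time. Its output is computed from its last configuration.*

Computation and temporary storage during an update are unrestricted. Everything kept between updates counts toward $M$, including network weights, stored gradients and replay buffers.

### 2.4 Problem Definition

Call $\phi$ *feasible* if some policy satisfies it with probability one. A learner *succeeds* on a class of MDPs if, on each member where $\phi$ is feasible, it outputs such a policy with probability at least $2/3$.

**Problem 1.** *Determine the least number $T^{\rm ep}_\phi$ of sweeps with which an $M$-bit learner succeeds on all $p$-bounded episodic MDPs with $S$ states and $A$ actions. Determine also the corresponding number $T^{\rm all}_\phi$ without the episodic restriction.*

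Throughout, we write

$$\rho=S^2A/M,\qquad \lambda=\log_2(2SA).$$

A tilde hides powers of $\lambda$. Constants in upper bounds may depend on $\phi$.

## 3 PROPOSED ALGORITHM

We first recall how almost-sure synthesis reduces to deletions in the product graph. We then carry out the deletions without storing that graph.

### 3.1 Synthesis by Pruning

Given sets $Y$ and $G$ of product states, the procedure $\mathtt{Prune}(Y,G)$ starts with all pairs at states of $Y$ *live*. A state is live if it has a live pair. A set of live states is *closed* if it contains all successors of its live pairs. The procedure applies the following rules until neither applies.

- **R1.** Delete a live pair that has a non-live successor.
- **R2.** Delete all pairs of a nonempty closed set disjoint from $G$.

**Algorithm 1** Almost-sure synthesis

1. For $i=1,\dots,f$, let $Z_i$ be the live states left by $\mathtt{Prune}(\text{complement of }B_i,\ G_i)$.
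2. Let $Z=\bigcup_iZ_i$ and run $\mathtt{Prune}(\text{all states},\ Z)$.
3. If the initial state is not live, report that $\phi$ is infeasible.
4. Otherwise return the following policy. Outside $Z$, choose uniformly among the live actions of line 2. Inside $Z$, choose uniformly among the live actions of the first $Z_i$ that contains the current state.

**Lemma 3.1.** *For any order of the deletions, Algorithm 1 returns a policy satisfying $\phi$ almost surely whenever $\phi$ is feasible.*

*Proof.* Call a pair winning if some policy that starts with it almost surely stays in $Y$ and visits $G$ infinitely often. Such a policy almost surely uses only winning pairs. By induction, neither rule deletes a winning pair.

At termination, live pairs have only live successors, and every live state can reach $G$ through live pairs. Hence the uniform policy on live pairs wins, and the live pairs are exactly the winning ones.

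Every accepting end component therefore lies in some $Z_i$. A policy that satisfies $\phi$ almost surely visits $Z$ infinitely often, so the initial state survives line 2. The returned policy reaches $Z$ almost surely. From then on, the index $i$ in line 4 never increases, so it is eventually constant. The run then follows the winning policy of $Z_i$ and is almost surely accepting. □

### 3.2 Pruning with Bounded Memory

A *pass* is a stretch of data in which every transition of positive probability appears. Since we use only polynomially many passes, $O(\lambda/p)$ sweeps per pass make all of them complete with probability at least $0.99$.

**Lemma 3.2.** *Let $M\ge c_\phi SA\lambda^2$ for a large enough constant $c_\phi$, and let $\rho\ge1$. Algorithm 1 can be run with $M$ bits using*

1. *$O(\sqrt\rho)$ passes on episodic MDPs;*
2. *$O(\rho\lambda^2)$ passes on arbitrary MDPs, with error probability at most $0.01$.*

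The proof is in Appendix A.

## 4 SAMPLE COMPLEXITY ANALYSIS

**Assumptions A.** We assume that

A1. $0<p\le1/(2S)$;

A2. $SA\le M\le S^2A$.

Assumption A1 allows an action to have many successors. Assumption A2 covers the range from one bit per state-action pair to the entire transition graph.

### 4.1 A Sampled Lookup Game

The game has $k$ *stages*. Each stage has $L$ tables with $R=2^r$ entries each. Put $b=rL$. An entry $e=(t,\ell,u)$ is specified by its stage, table and address, and it holds an independent uniform string $x_e\in\{0,1\}^b$.

Split each $z\in\{0,1\}^b$ into $L$ addresses $z^1,\dots,z^L$ of $r$ bits, and define

$$F_t(z)=\bigoplus_{\ell=1}^Lx_{(t,\ell,z^\ell)},\qquad z_1=0,\qquad z_{t+1}=F_t(z_t).\tag{1}$$

In each of $J$ rounds, a fresh random set $E$ contains each entry independently with probability $\alpha=2^{-9}$. The player sees $E$ and the values $x_E$, and updates an $M$-bit memory by an arbitrary randomized rule. After the last round, the player guesses $z_{k+1}$.

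With unlimited memory, logarithmically many rounds reveal all the tables. The next lemma shows that a player who cannot store one table needs a number of rounds proportional to $k$.

**Lemma 4.1.** *Let $J\ge1$, $k=2J+1$, $L\ge2^{10}\log_2(2k)$ and $R\ge2^{19}M$. Every player guesses $z_{k+1}$ with probability at most $1/10$.*

The proof is in Appendix B.

### 4.2 The Tradeoff

**Theorem 4.2.** *Suppose Assumptions A hold.*

1. *For $\phi=\Box\neg C$ and an absolute constant $c>0$,*
$$T^{\rm all}_\phi\ \ge\ T^{\rm ep}_\phi\ \ge\ \frac{c\sqrt\rho}{p\,\lambda^5}.$$
2. *For every LTL formula $\phi$, if $M\ge c_\phi SA\lambda^2$, then*
$$T^{\rm ep}_\phi=O\Big(\frac{\lambda\sqrt\rho}{p}\Big),\qquad T^{\rm all}_\phi=O\Big(\frac{\lambda^3\rho}{p}\Big).$$

*Proof.* Part 2 follows from Lemmas 3.1 and 3.2. For part 1, we encode the game in an MDP.

**Step 1: States as logical claims.** Exactly one state, denoted $\bot$, is labeled $C$. We describe an action by a *list* of distinct states other than $s^0$. The action moves to each listed state with probability $p$, and otherwise to $s^0$. By A1, it returns to $s^0$ with probability at least $1/2$.

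All actions of $\bot$ have empty lists. At other states, unspecified actions have the list $\{\bot\}$. The lists will be acyclic. Declare $\bot$ *false*, and call any other state except $s^0$ *true* if one of its actions lists only true states.

A policy can stay forever among the true states and $s^0$, provided $s^0$ has an action listing only true states. From a false state, every policy reaches $\bot$ with positive probability, by induction along the lists. A state computes an OR over its actions of an AND over a list. In particular, a tree of $h-1$ states computes the OR of $h$ states.

**Step 2: Table lookups.** Let $A'$ be the largest power of two not exceeding $A$. Let $d$ be the least power of two with $d^2A'\ge2^{20}M$. Set

$$R=d^2A',\qquad L=\lceil2^{10}\log_2(2S)\rceil.$$

Then $d=O(\sqrt{M/A})$, $d\ge2^{10}\sqrt S$ and $b=O(\lambda^2)$.

For each $t\le k+1$, bit position $\beta$ and $\sigma\in\{0,1\}$, we build a *wire* state $y_t(\beta,\sigma)$ that is true exactly when $(z_t)_\beta=\sigma$. For $t=1$ the wires are constants, given by the lists $\emptyset$ and $\{\bot\}$.

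Suppose the wires of stage $t$ are built, and fix a table $\ell$. Write its address as $z_t^\ell=(u,v)$, where $u$ has $d$ possible values and $v$ has $dA'$ possible values. For each $u'$, an OR of $\log_2d$ wires gives a *row state* that is true exactly when $u\ne u'$.

For each $(\beta,\sigma,v')$, create an action whose list contains

- the wires asserting the bits of $v=v'$, and
- the row state of every $u'$ for which bit $\beta$ of $x_{(t,\ell,(u',v'))}$ differs from $\sigma$.

This list is entirely true exactly when $v=v'$ and bit $\beta$ of $x_{(t,\ell,z_t^\ell)}$ equals $\sigma$. For each $(\beta,\sigma)$, distribute these $dA'$ actions among $d$ *table states* and take the OR of those states. The result asserts that bit $\beta$ of the addressed entry equals $\sigma$.

A claim about the exclusive-or of two bits is an OR of two ANDs, so it takes one state. Combining the $L$ tables in this way gives the wires of stage $t+1$. Each stage uses at most $6Lbd$ states, and only the table states have transitions that depend on $x$.

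**Step 3: The control task.** Add states $o_1,\dots,o_b$. Action $\sigma\in\{0,1\}$ at $o_\beta$ lists $y_{k+1}(\beta,\sigma)$. Action $0$ at $s^0$ lists $o_1,\dots,o_b$. Every other action at $s^0$ moves to each other state with probability $1/(2S)$, and otherwise stays at $s^0$.

Take the largest odd $k$ with $7kLbd\le S$, and pad the MDP to $S$ states. Assume for now that $k\ge3$. Then

$$J=(k-1)/2=\Omega(\sqrt\rho/\lambda^3).\tag{2}$$

The MDP is $p$-bounded, and it is episodic in an order independent of $x$. Every $o_\beta$ is true, so $\Box\neg C$ is feasible. Any policy that satisfies it almost surely, even a history-dependent one, must first choose action $0$. If it then arrives at $o_\beta$, it must choose $(z_{k+1})_\beta$. Such a policy therefore reveals $z_{k+1}$.

**Step 4: Simulating sweeps.** Put $N=\lfloor\alpha/(4bp)\rfloor$. Since $1/p\ge2S\ge14kLbd$, we have $N\ge d$ and $N=\Omega(1/(p\lambda^2))$. We show that one round of the game simulates $N$ sweeps.

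Consider one of the actions built in Step 2. Its *candidates* are its wires and all $d$ row states of its table. To sample the action, give the $i$-th candidate an independent uniform coin $U_i\in[0,1]$, and select the first $i$ with

$$U_i\le\frac p{1-(i-1)p}.$$

Each candidate is selected with probability $p$, and each threshold is at most $2p$. Move to the selected candidate if it is on the list. In all other cases move to $s^0$.

Assign the coin of row $u'$ in action $(t,\ell,\beta,\sigma,v')$ to the entry $(t,\ell,(u',v'))$. Over $N$ sweeps, each entry owns $2bN$ coins. Define $p'$ by $1-(1-p')^{2bN}=\alpha$. Since $4bpN\le\alpha$, we have $p'\ge2p$.

Let $E$ be the set of entries that own a coin of value at most $p'$. It contains entries independently with probability $\alpha$. The sweeps are determined by the coins and $x_E$, and the law of the coins given $E$ does not depend on $x$. A player who sees $(E,x_E)$ can therefore generate the $N$ sweeps exactly.

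By Lemma 4.1, a learner that uses at most $JN$ sweeps finds an almost-sure policy with probability at most $1/10$, on average over $x$. Together with (2), this proves the bound.

**Step 5: Small $\rho$.** If no $k\ge3$ fits, then $\sqrt\rho=O(\lambda^3)$, and a bound of $\Omega(1/p)$ suffices. Keep $s^0$, $\bot$, the padding and a single state $o_1$. One of the first two actions of $o_1$ has the list $\emptyset$ and the other has $\{\bot\}$. The two possibilities require different policies, while their sweeps have total variation distance at most $p$. Distinguishing them takes $\Omega(1/p)$ sweeps. □

In these MDPs, a stationary policy makes infinitely many independent and identically distributed excursions from $s^0$. Its satisfaction probability is therefore zero or one. For stationary policies, the lower bound thus holds even if the learner need only achieve a *positive* satisfaction probability.

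## 5 CASE STUDIES

### 5.1 Case Study I: Adaptive Exploration

An *online* learner follows a trajectory, chooses its own actions, and may reset to $s^0$ at any step. It keeps $M$ bits between steps. Violations during training are not penalized.

In the spirit of [9], say that an MDP has *cover time at most $\tau$* if, under uniformly random actions from any state, each transition of positive probability occurs within $\tau$ steps with probability at least $1/2$. A learner that stores the graph then needs $O(\tau\lambda)$ steps.

**Theorem 5.1.** *Let $A=2$ and $\tau\ge128S^2$, and suppose A2 holds. On episodic MDPs with cover time at most $\tau$, every successful online learner for $\Box\neg C$ needs $\Omega(\tau\sqrt\rho/\lambda^5)$ steps. For every $\phi$, if $M\ge c_\phi SA\lambda^2$, then $O(\tau\lambda\sqrt\rho)$ steps suffice.*

*Proof.* For the upper bound, use $O(\tau\lambda)$ uniformly random actions as a pass.

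For the lower bound, use the MDPs of Theorem 4.2 with $p=64S/\tau$. In any three steps, a given transition occurs with probability at least $p/(16S)$: return to $s^0$, move to the source of the transition, and take it. Hence the cover time is at most $\tau$.

Whatever the learner does, it enters a given table state with probability at most $1/(2S)$ per step. In a block of $N'=\lfloor SN/4\rfloor$ steps, it therefore acts there more than $N$ times with probability at most

$$\binom{N'}N(2S)^{-N}\le(e/8)^N\le2^{-N}.$$

Simulate a block by one round of the game, using the $i$-th sweep for the $i$-th action taken at each table state. The other states can be simulated without knowing $x$. Since $N\ge2^{10}\sqrt S$, the simulation fails in some block with probability at most $JS2^{-N}<0.01$.

The player stores the learner's configuration and the current state. This takes at most $2M$ bits, which our choice of $R$ permits. Thus $JN'=\Omega(\tau\sqrt\rho/\lambda^5)$ steps do not suffice.

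In the case of Step 5, the two MDPs can be coupled to disagree with probability at most $p/(2S)$ per step. This gives a bound of $\Omega(\tau)$. □

For example, take $\tau=\Theta(S^2)$. A model-based robot learns to avoid $C$ in $\tilde O(S^2)$ steps. The best robot with near-linear memory needs $\tilde\Theta(S^{5/2})$ steps.

### 5.2 Case Study II: Existence of AMECs

**Corollary 5.2.** *Under Assumptions A, deciding with probability at least $2/3$ whether an AMEC for $\Box\neg C$ exists requires $\tilde\Omega(\sqrt\rho/p)$ sweeps.*

*Proof.* Change the list of action $0$ at $s^0$ to $\{y_{k+1}(\beta,1)\}$. Every end component contains $s^0$, so an accepting one exists exactly when $(z_{k+1})_\beta=1$.

Run $O(\log b)$ independent copies of the decision procedure for each $\beta$, all in parallel, and take majorities. This recovers $z_{k+1}$ with probability at least $2/3$. The memory and the number of coins per entry both grow by a factor $O(b\log b)=O(\lambda^3)$. Choosing $d$ and $N$ accordingly loses only powers of $\lambda$.

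For small $\rho$, use Step 5 with $o_1$ either having or lacking an action with an empty list. □

### 5.3 Rewards, Replay Buffers and Simulators

Definition 2.2 includes Q-learning on any reward translation of $\Box\neg C$. It also includes finite-precision implementations of the method of [11] and its queue-based online variant. Any such method that matches the model-based sample complexity up to logarithms must keep $\tilde\Omega(S^2A)$ bits. If it does so through experience replay [15] and a small network, the buffer must be essentially as large as the transition graph.

The lower bound does depend on how the data arrive. Suppose a simulator lets the learner sample any chosen pair. The episodic algorithm of Appendix A can then process one state at a time and sample only that state. It uses $O(SA)$ bits and $O(SA\lambda/p)$ samples in total. Such a simulator therefore removes the price on episodic MDPs, whereas adaptive exploration with resets does not.

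## 6 CONCLUSION

We determined, up to logarithmic factors, the tradeoff between memory and data for almost-sure LTL control of episodic MDPs. Compressing the transition graph by a factor $\rho$ costs a factor $\sqrt\rho$ in samples, under both synchronous sampling and adaptive exploration.

The lower bound uses actions with many successors. It also uses the infinite horizon of LTL, under which a tiny risk per episode becomes a certain violation. It does not apply to sparse grid worlds, whose graphs fit in near-linear memory. For non-episodic MDPs, the exponent of $\rho$ lies between $1/2$ and $1$, and its exact value remains open.

## A PROOF OF LEMMA 3.2

The live pairs and the output policy take $O(nA)$ bits. It remains to implement one call of $\mathtt{Prune}$. Each observed MDP transition supplies the corresponding product transition for every automaton state.

**Episodic MDPs.** Divide the MDP states into $O(\sqrt\rho)$ consecutive groups of size at most $\sqrt{M/(2A)}$. We need to propagate two kinds of marks backward: being non-live, which implements R1, and being able to reach $G$ through live pairs.

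A *scan* processes the groups from last to first, using one pass per group. The pass records the transitions inside the group, in at most $M/2$ bits. For each product pair over the group, it also records whether the pair has a marked successor. Marks are then propagated within the group in memory.

If a scan marks no new product state over $s^0$, then every pair has been checked against the final marks of its successors. Hence $|Q|+1$ scans complete either propagation.

After exhausting R1, apply R2 to all live states that cannot reach $G$, and repeat. A nonempty closed set contains a cycle, and therefore a state over $s^0$. So R2 is applied at most $|Q|$ times, and the total is $O(|Q|^2\sqrt\rho)$ passes.

**Arbitrary MDPs.** Choose an integer $K=\Theta(M/(nA\lambda))$ small enough that the lists below fit in memory. Then $K\le n$, and $K/\lambda$ is as large a constant as we wish if $c_\phi$ is large. We work in phases, treating low-degree pairs separately as in [7].

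The first pass of a phase stores, for each state, up to $KA$ distinct live pairs leading to it. It also stores the successors of every live pair that has at most $K$ of them. Apply R1 and R2 as far as these lists justify.

If a non-live state now has a stored list of $KA$ incoming pairs, then at least $KA$ pairs were deleted in this phase, and we start a new phase. This happens at most $n/K$ times. Otherwise R1 is exhausted, and every nonempty closed set avoiding $G$ has more than $K$ states.

In that case, search at scales $s=2K,4K,\dots$, up to the first $s\ge n$, using the sampling idea of [25]:

1. Make each live state a *source* independently with probability $K/s$.
2. In $h=\Theta(s\lambda/K)$ passes, grow the forward ball of radius $h$ around every source, through live pairs. Discard a source if its ball meets $G$ or exceeds $s$ states.
3. Link each remaining source to the sources in its ball. Let $U$ be the union of the balls of the remaining sources from which no chain of links reaches a discarded source.

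Fix a shortest path from each live state to each state that it can reach. Except with inverse-polynomial probability of arbitrarily high degree, there are at most $2nK/s$ sources, and every $h$ consecutive states on these paths include a source. The balls then occupy $O(nK\lambda)$ bits. Moreover, following links from a source used in step 3 recovers its entire reachable set. Hence $U$ is closed and avoids $G$.

If $|U|>s/2$, delete $U$ and start a new phase. If no scale succeeds, stop.

To justify stopping, suppose a nonempty closed set avoiding $G$ remains. It contains a bottom strongly connected component, whose size lies in $(s/2,s]$ for some scale $s$. With probability at least $1-e^{-K/2}$, this component contains a source. None of its sources is discarded, so it is contained in $U$ and the scale succeeds.

A search that ends at scale $s$ uses $O(s\lambda/K)$ passes. Unless it is the last search, it deletes more than $s/2$ states. The total is therefore $O(n\lambda/K)=O(\rho\lambda^2)$ passes. A union bound over the polynomially many searches completes the proof. □

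## B PROOF OF LEMMA 4.1

Let $m_0,m_1,\dots,m_J$ be the memory states, with $m_0$ fixed. By fixing its random bits, we may assume that the final guess is a function of $m_J$. Let

$$I_t=\{(t,\ell,z_t^\ell):1\le\ell\le L\}$$

be the entries read in stage $t$. We measure how strongly the memory states depend on each entry having been seen. We then show that this dependence can advance along $I_1,I_2,\dots$ only slowly.

### B.1 Exposure

Let $\mu$ be the law of $E$, and let $\kappa_j$ be the player's update kernel. For the realized $x,m_{j-1},m_j$, define

$$\psi_j=\sum_E\mu(E)\,\kappa_j(m_j\mid m_{j-1},E,x_E),\qquad 
\nu_j(E)=\frac{\mu(E)\,\kappa_j(m_j\mid m_{j-1},E,x_E)}{\psi_j}.$$

Thus $\nu_j$ is the posterior law of the set seen in round $j$. Given $x$, the sequence $m_1,\dots,m_j$ has probability $\prod_{i\le j}\psi_i$.

Write $E^{<t}$ for the part of $E$ in stages before $t$. For an entry $e$ of stage $t$, put

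$$g_j(e)=\nu_j(e\in E\mid E^{<t})-\alpha,\qquad W_j(e)=\sum_{i\le j}\mathbb E_{\nu_i}\big[g_i(e)^2\big].$$

Here $g_j(e)$ depends on $E^{<t}$, whereas $W_j(e)$ depends only on $x$ and $m_0,\dots,m_j$.

Apply the chain rule for relative entropy across stages. Within each stage, use superadditivity relative to a product measure, followed by Pinsker's inequality. This gives

$$2\sum_e\mathbb E_{\nu_j}[g_j(e)^2]\le \mathrm{KL}(\nu_j\|\mu)\le\ln(1/\psi_j).$$

The expectation of the last term is a conditional entropy of $m_j$, so it is at most $M\ln2$. Hence

$$\mathbb E\sum_eW_J(e)\le JM/2.\tag{3}$$

We use three terms.

- An entry $e$ is *exposed* at time $j$ if $W_j(e)>1/16$.
- Stage $t$ is *fresh* at time $j$ if at least $L/2$ entries of $I_t$ are unexposed.
- A stage is *light* if the sum of $W_J(e)$ over all its entries is at most $2^{-14}LR$.

### B.2 Removing One Entry

For an entry $a$, define $\psi_j^a$ like $\psi_j$, with $\mu$ conditioned on $a\notin E$. This quantity does not depend on $x_a$. We have

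$$\frac{\psi_j^a}{\psi_j}=\frac{\nu_j(a\notin E)}{1-\alpha}=1+\xi_j(a),\qquad \xi_j(a)=\frac{\alpha-\nu_j(a\in E)}{1-\alpha}.\tag{4}$$

Given $x$ and the earlier memory states, $\xi_j(a)$ has mean zero. Also $\xi_j(a)<1$. Therefore, given $x$, the product $\prod_{i\le j}(1-\xi_i(a))$ is a positive martingale of mean one.

Put $\Delta=40kL$ and $\Lambda=80k^3$. Let $\mathcal G$ be the event that all of the following hold.

- **G1.** $\sum_eW_J(e)\le20JM$.
- **G2.** $\prod_{i\le j}(1-\xi_i(a))\le\Delta$ for all $j\le J$ and $a\in\bigcup_tI_t$.
- **G3.** $\sum_{j\le J}\nu_j(|E\cap I_t|>L/64)\le2^{-9}$ for every $t$.
- **G4.** For all $1\le t<t'\le k+1$, the string $z_{t'}$ has at most $\Lambda$ preimages under $\Phi_{t,t'}=F_{t'-1}\circ\dots\circ F_{t+1}$. This map is the identity when $t'=t+1$.

G1 fails with probability at most $1/40$, by (3). So does G2, by the martingale maximal inequality applied given $x$ to each of the $kL$ entries.

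Each summand in G3 has expectation

$$\Pr[\mathrm{Bin}(L,\alpha)>L/64]\le(64e\alpha)^{L/64}\le2^{-L/64}.$$

Thus G3 fails with probability at most $2^9k^22^{-L/64}<1/100$.

For G4, each $F_t$ maps two distinct fixed inputs to the same value with probability $2^{-b}$. Two distinct inputs therefore collide under $\Phi_{t,t'}$ with probability at most $k2^{-b}$. Since $z_{t+1}$ is independent of $\Phi_{t,t'}$, the expected number of preimages of $z_{t'}$ is at most $k+1$. So G4 fails with probability at most $k^2(k+1)/\Lambda\le1/40$. Altogether,

$$\Pr[\mathcal G^c]\le0.085.\tag{5}$$

Jensen's inequality gives $(\nu_i(a\in E)-\alpha)^2\le\mathbb E_{\nu_i}[g_i(a)^2]$. Suppose $\mathcal G$ holds and $a\in I_t$ is unexposed at time $j$. Then $\sum_{i\le j}\xi_i(a)^2\le1/8$, and

$$\nu_i(a\notin E)\ge\frac12\quad(i\le j),\qquad 
\prod_{i\le j}\frac{\psi_i^a}{\psi_i}=\frac{\prod_{i\le j}(1-\xi_i(a)^2)}{\prod_{i\le j}(1-\xi_i(a))}\ge\frac1{2\Delta}.\tag{6}$$

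**Claim B.1.** *Fix $j$, $\ell$ and $t<t'\le k+1$, and let $a=(t,\ell,z_t^\ell)$. Let $\Gamma\subseteq\{0,1\}^b$ have density at most $2^{-L}$ and be determined by $a$, the other entries $x_{-a}$, and $m_1,\dots,m_j$. Then*

$$\Pr\Big[\mathcal G,\ \ z_{t'}\in\Gamma,\ \ \prod_{i\le j}\frac{\psi_i^a}{\psi_i}\ge\frac1{4\Delta}\Big]\le4\Delta\Lambda\,2^{-L}.$$

*Proof.* Of $\mathcal G$, retain only the preimage bound for $(t,t')$. On the event in question, we may replace the likelihood $\prod_i\psi_i$ by its upper bound $4\Delta\prod_i\psi_i^a$.

The product $\prod_i\psi_i^a$ is the law of the memory states when $a$ is never shown. The index $a$ depends only on stages before $t$. Under this new law, $x_a$ is therefore uniform given $(a,x_{-a},m_1,\dots,m_j)$. By (1), so is $z_{t+1}$.

The same conditioning fixes $\Gamma$ and $\Phi_{t,t'}$. At most $\Lambda|\Gamma|$ values of $z_{t+1}$ map to a point of $\Gamma$ that has at most $\Lambda$ preimages. The claim follows. □

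### B.3 Progress in One Round

**Claim B.2.** *Fix $t<t'\le k$ and $0\le j<J$. Consider the event that $\mathcal G$ holds, stage $t$ is fresh at time $j$, and stage $t'$ is light but not fresh at time $j+1$. Its probability is at most $4L\Delta\Lambda\,2^{-L}$.*

*Proof.* Suppose the event occurs, and write $W=W_{j+1}$. Let $U\subseteq I_t$ be the entries unexposed at time $j$. Let $V\subseteq I_{t'}$ be the entries exposed at time $j+1$. Both sets have size at least $L/2$.

We first find an entry of $U$ whose removal preserves much of the exposure of $V$. For $a\in U$ and $e$ in stage $t'$, define

$$D^a(e)=\sum_{i\le j+1}\mathbb E_{\nu_i}\big[g_i(e)^2\,\mathbf 1\{a\in E\}\big].$$

Whenever $|E\cap I_t|\le L/64$, at most a $1/32$ fraction of $U$ lies in $E$. Using G3 and $g_i(e)^2\le1$, we get for every $e\in V$

$$\frac1{|U|}\sum_{a\in U}D^a(e)\le\frac{W(e)}{32}+2^{-9}\le\frac{W(e)}{16}.$$

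Hence $D^a(e)>W(e)/2$ for at most $1/8$ of the pairs in $U\times V$. Consequently, at most $1/4$ of the entries $a\in U$ have this property for more than half of $V$.

Similarly, G3 shows that the average of $\nu_{j+1}(a\in E)$ over $a\in U$ is at most $1/16$. This probability therefore exceeds $1/2$ for at most $1/8$ of $U$. So some $a\in U$ satisfies both

$$\nu_{j+1}(a\notin E)\ge\tfrac12\qquad\text{and}\qquad D^a(e)\le W(e)/2\ \text{ for at least }L/4\text{ entries }e\in V.\tag{7}$$

By (4), (6) and (7),

$$\prod_{i\le j+1}\psi_i^a/\psi_i\ge1/(4\Delta).\tag{8}$$

For $e$ in stage $t'$, now define

$$W^a(e)=\sum_{i\le j+1}\mathbb E_{\nu_i}\big[g_i(e)^2\ \big|\ a\notin E\big].$$

For fixed memory states, *$W^a(e)$ does not depend on $x_a$*. Indeed, the law $\nu_i(\cdot\mid a\notin E)$ does not involve $x_a$. Moreover, since $t<t'$, the event $a\notin E$ is determined by $E^{<t'}$. On that event, $g_i(e)$ can therefore be computed from this conditional law alone.

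Since $\nu_i(a\notin E)\ge1/2$ for all $i\le j+1$, we also have

$$W(e)-D^a(e)\le W^a(e)\le2W(e).\tag{9}$$

Let $H$ be the set of entries of stage $t'$ with $W^a(e)\ge1/32$. Lightness and (9) give $|H|\le2^{-8}LR$. On the other hand, (7) and (9) give $|H\cap I_{t'}|\ge L/4$.

Let $\Gamma$ be the set of strings $z$ that address at least $L/4$ entries of $H$. Set $\Gamma=\emptyset$ if $W^a$ is undefined or $|H|>2^{-8}LR$. The $L$ addresses of a uniform $z$ are independent, and the expected number that fall in $H$ is at most $2^{-8}L$. By the Chernoff bound, $\Gamma$ has density at most

$$(e/64)^{L/4}\le2^{-L}.$$

The set $\Gamma$ is determined by $(a,x_{-a},m_1,\dots,m_{j+1})$. We have shown that, for one of the $L$ entries $a\in I_t$, both (8) and $z_{t'}\in\Gamma$ hold. Claim B.1 and a union bound finish the proof. □

### B.4 Completion of the Proof

On $\mathcal G$, the number of stages that are not light is at most

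$$\frac{20JM}{2^{-14}LR}<J.$$

Among the $2J$ stages $2,\dots,k$, there are therefore light stages $t_1<\dots<t_J$. Stage $t_0=1$ is fresh at time $0$. Unless one of the at most $k^3$ events of Claim B.2 occurs, induction shows that $t_j$ is fresh at time $j$ for every $j\le J$.

In that case, some entry $a\in\bigcup_tI_t$ is unexposed at time $J$, and (6) holds for it. For each of the $kL$ choices of its stage and table, apply Claim B.1 with $t'=k+1$ and with $\Gamma$ consisting of the player's guess. This set has density $2^{-b}\le2^{-L}$.

Together with (5), these bounds show that the guess is correct with probability at most

$$0.085+(k^3+k)\,4L\Delta\Lambda\,2^{-L}\ \le\ 0.085+25600\,k^7L^2\,2^{-L}\ <\ \frac1{10},$$

where the last inequality uses $L\ge2^{10}\log_2(2k)$. □
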